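# No Generic Assumption Identifies More Causal Structure than Nested Faithfulness in Smooth DAG Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Causal discovery rests on assumptions that are defended on the ground that their failure is exceptional. Faithfulness is the standard example. Spirtes (1996) showed how much more the same defense can deliver. If tetrad differences in a linear model vanish only when the graph forces them to, one can select pure indicators and recover the pattern of causal relations among the latent variables, even where the FCI algorithm says almost nothing. He ended by observing that a one factor model constrains the data only if the family of distributions is restricted, and asked which other families support his strategy.

Most later answers have kept a restricted family: linear in Silva et al. (2006), discrete in Chen et al. (2024), and linear non-Gaussian in Dai et al. (2026), who ask for a method that allows arbitrary latent structure and yet says more than FCI. In nonparametric models, the hope has been that a regularity condition such as completeness of the indicators (Hu and Schennach, 2008) can take the place of the family. Failures of completeness are also exceptional.

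This raises a general question. If there is no parametric family, but we may make *every* assumption whose failure is exceptional, how much causal structure can be identified?

I answer this for arbitrary directed acyclic graphs (DAGs) with latent variables, in the following setting. Each variable takes values in $[0,1]$, each conditional density is positive and infinitely differentiable, and a set of parameterizations is exceptional if it is meagre in the $C^\infty$ topology. An assumption that excludes only such a set is called generic.

1. Two DAGs can be separated by some generic assumption if and only if their nested Markov models differ. The nested Markov model consists of the conditional independence and Verma constraints on the measured variables.
2. One assumption, nested faithfulness, achieves all such separations at once. At a generic true parameterization, no further generic assumption eliminates any DAG that this one leaves standing.
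3. For pure measurement models in which each latent variable has an indicator, generic assumptions identify only which pairs of measured variables have a common cause. This is what FCI already reports. It makes no difference how many indicators there are.

The main step is a local realization theorem. Around each member of a dense set of parameterizations, every nearby density obeying the nested Markov constraints is generated exactly by nearby smooth mechanisms.

The closest earlier result is that of Evans (2018), who proved that for discrete measured variables and unrestricted latent variables, the latent variable model has the same dimension as the nested Markov model. I borrow his idea of perturbing several mechanisms so that only the product of the perturbations is visible. Here there is no dimension to count, infinitely many perturbations must be made together, and the given graph among the latent variables must be kept. The coordinates I use adapt those of Evans and Richardson (2019). The topological reading of "exceptional" for faithfulness is due to Boeken, Forré and Mooij (2024), who use other topologies.

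Section 2 gives the definitions. Section 3 describes the realization theorem, and section 4 the classification. Section 5 applies them to measurement models. Section 6 gives a nonparametric restriction, necessarily not generic, under which latent structure is identified. The proofs are in the Appendix.

## 2. Smooth DAG Models

### 2.1 Parameterizations and Generic Assumptions

Fix a non-empty finite set $\mathbf M$ of measured variables. A DAG $G$ has as vertices $\mathbf M$ and finitely many latent variables. Any kind of edge is allowed, including edges from measured to latent variables. Latent variables are named from a fixed countable list, so there are countably many DAGs.

A **mechanism** for a vertex $v$ is a positive $C^\infty$ function $k_v(x_v\mid x_{\mathrm{parents}(v)})$ on the closed unit cube, with integral 1 in $x_v$. A **parameterization** $\theta$ assigns a mechanism to each vertex. The set of parameterizations is $\Theta(G)$. The **observed density** $\Phi(\theta)$ is obtained by integrating the latent variables out of $\prod_v k_v$.

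All spaces of smooth functions carry the topology of uniform convergence of each derivative. Then $\Theta(G)$ is a Polish space and $\Phi$ is continuous. A parameterization is **polynomial** if each mechanism is a polynomial. These are dense: approximate $k_v$ by a polynomial $q$, and use $q+1-\int q\,dx_v$.

A set is **meagre** if it is a countable union of nowhere dense sets, and **comeagre** if its complement is meagre. A statement holds for **generic** $\theta$ if it holds on a comeagre set. A **generic assumption** $A$ assigns to every DAG $G$ a comeagre set $A(G)\subseteq\Theta(G)$. Nothing else is required of it. It may refer to the latent variables and may differ from graph to graph. A countable conjunction of generic assumptions is generic.

Say that $A$ **separates** $G$ and $G'$ if $\Phi(A(G))$ and $\Phi(A(G'))$ are disjoint. A feature of DAGs is **identified** under $A$ if $A$ separates every two DAGs that differ in that feature.

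### 2.2 The Nested Markov Model

For $S\subseteq\mathbf M$, let $\mathrm{Hid}(S)$ be the set of latent variables with a directed path to a member of $S$ on which only the last vertex is measured. Put $\bar S=S\cup\mathrm{Hid}(S)$. Every latent parent of a member of $\bar S$ is in $\mathrm{Hid}(S)$.

Let $\mathrm{Pa}(S)$ be the set of measured parents of members of $\bar S$. It may intersect $S$. The **head** of $S$ is $\mathrm{Head}(S)=S\setminus\mathrm{Pa}(S)$. Join two members $i,j$ of $S$ when $\mathrm{Hid}(i)\cap\mathrm{Hid}(j)\ne\varnothing$. The connected components are the **districts** of $S$.

The **reachable** sets are those obtained from $\mathbf M$ by repeatedly deleting a member of the head or passing to a district. A reachable set with exactly one district is **intrinsic**.

Write $E_i$ for integration over $x_i$. The **nested Markov model** $N(G)$ is the set of positive smooth densities $p$ for which there are positive smooth functions $Q_S$, one for each reachable $S$, with $Q_{\mathbf M}=p$ and:

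- (N1) $Q_S$ depends only on the variables in $S\cup\mathrm{Pa}(S)$;
- (N2) $E_hQ_S=Q_{S\setminus h}$ for each $h\in\mathrm{Head}(S)$;
- (N3) $Q_S=\prod_D Q_D$, where $D$ ranges over the districts of $S$, and $Q_\varnothing=1$.

This is the recursive form of the nested Markov property (Tian and Pearl, 2002; Evans, 2018; Richardson et al., 2023). Every observed density of $G$ lies in $N(G)$. For fixed $\mathbf M$ there are only finitely many different sets $N(G)$.

A parameterization $\theta$ of $G$ is **nested faithful** if, for every DAG $G'$, $\Phi(\theta)\in N(G')$ implies $N(G)\subseteq N(G')$. In other words, its observed density belongs to no nested Markov model by accident.

## 3. Realizing a Density by Nearby Mechanisms

### 3.1 The Input and Output

The input to the construction is a polynomial parameterization $\theta$ of $G$ and a density $p\in N(G)$ near $\Phi(\theta)$. The output is a parameterization of $G$ near $\theta$ whose observed density is exactly $p$.

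### 3.2 Outline of the Construction

Consider $X\leftarrow L\rightarrow Y$ with all three mechanisms uniform. Suppose we wish to add $c\,a(x)b(y)$ to the observed density, where $a$ and $b$ have integral zero. Choose functions $\varphi_1,\varphi_2,\varphi_3$ such that the product of all three has integral 1, while each one alone and each product of two has integral 0. Add

$$c^{1/3}\varphi_1(l),\qquad c^{1/3}a(x)\varphi_2(l),\qquad c^{1/3}b(y)\varphi_3(l)$$

to the mechanisms of $L$, $X$ and $Y$. Only the desired term survives integration over $l$.

The general construction has three steps.

1. Give $N(G)$ coordinates, consisting of one function for each intrinsic set.
2. Expand each coordinate in a series of products. Transmit each term as above, using a separate small interval of latent values for each term.
3. Correct for the interactions among the terms. They form a triangular system, which can be solved exactly.

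### 3.3 Correctness of the Construction

**Theorem 1:** Let $G$ be any DAG, $\theta$ a polynomial parameterization of $G$, and $U$ a neighborhood of $\theta$ in $\Theta(G)$. Then $\Phi(U)$ is a neighborhood of $\Phi(\theta)$ in $N(G)$.

Thus, near these densities, the nested Markov constraints are the only constraints. This is so although each latent variable is a single real number, every mechanism is smooth and noisy, and the graph among the latent variables is prescribed.

## 4. What Generic Assumptions Can Identify

**Theorem 2:** In the smooth models of section 2:

(a) The nested faithful parameterizations form a dense open subset of $\Theta(G)$, for every $G$.

(b) If $N(G)\neq N(G')$, nested faithfulness separates $G$ and $G'$. If $N(G)=N(G')$, no generic assumption separates them.

(c) Let $A$ be any generic assumption and $G$ any DAG. For generic $\theta\in\Theta(G)$ the following holds simultaneously for all DAGs $G'$. Every nested faithful parameterization of $G'$ with observed density $\Phi(\theta)$ is a limit of members of $A(G')$ that have exactly that observed density.

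By (a) and (b), a feature of DAGs is identified under some generic assumption if and only if it is a function of $N(G)$.

A particular density may still rule out some DAGs with the right nested Markov model, for instance by violating an inequality constraint. Part (c) shows that generic assumptions add nothing to such eliminations either.

The next theorem exhibits rivals that survive at generic parameterizations throughout $\Theta(G)$. For a latent variable $L$, let $\mathrm{Eff}(L)=\{i\in\mathbf M: L\in\mathrm{Hid}(i)\}$. The **marginal DAG** of $G$ (Evans, 2016) consists of the sets $\mathrm{Pa}(i)$, together with the maximal sets $\mathrm{Eff}(L)$ that have at least two members.

**Theorem 3:** Suppose $G$ and $G'$ have the same marginal DAG, and $A$ is any generic assumption. For generic $\theta\in\Theta(G)$ there is a $\theta'\in A(G')$ with $\Phi(\theta')=\Phi(\theta)$.

Evans (2016) showed that such graphs generate the same distributions when the latent variables are unrestricted. In that argument latent variables carry exact copies of their parents, so one could dismiss the rival explanation as degenerate. Theorem 3 provides a rival that meets any generic standard of non-degeneracy specified in advance.

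## 5. Measurement Models

Call $G$ a **pure measurement DAG** if each measured variable has no children and exactly one parent, that parent is latent, and each latent variable has at least one measured child. These children are its **indicators**. The **common cause graph** of $G$ joins two measured variables when they have a common ancestor. These are the adjacencies that FCI finds from the measured variables of a faithful model.

An indicator with mechanism $k(x\mid l)$ is **complete** if the functions $l\mapsto\int h(x)k(x\mid l)\,dx$, for continuous $h$, are dense in $C[0,1]$. Equivalently, $k$ sends no non-zero finite signed measure on the latent values to zero. Completeness of all indicators is generic, and so is faithfulness of the joint distribution of all the variables (Lemma 6).

**Theorem 4:** Let $G$ and $G'$ be pure measurement DAGs, and $A$ any generic assumption.

(a) If their common cause graphs differ, faithfulness separates them. If their common cause graphs agree, then for generic $\theta\in\Theta(G)$ there is a faithful $\theta'\in A(G')$, with complete indicators, such that $\Phi(\theta')=\Phi(\theta)$.

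(b) Suppose that the common cause graphs agree, and that $G$ and $G'$ have the same latent variables with the same indicators. Then for generic $\theta$, the mechanisms of the indicators in $\theta'$ can also be taken arbitrarily close to those in $\theta$.

(c) If $G$ is the one factor DAG, $\Phi(A(G))$ is comeagre in the set of all positive smooth densities.

For example, give each of $L_1,L_2,L_3$ a hundred indicators. Generic data from $L_1\to L_2\to L_3$ are also generated by $L_1\to L_3\to L_2$, by a complete graph on the three, and by a single factor with three hundred indicators. Each explanation is faithful and has complete indicators. By (b), the first two rivals remain available even if the mechanisms of the indicators are known to any finite precision.

Theorem 4 is incompatible with the theorem of Hu and Schennach (2008) in the form stated in section 2 of Deaner (2023). That statement implies that three complete, conditionally independent indicators with bounded densities determine their mechanisms up to relabeling the latent variable. Applying it to each latent variable, and then using completeness, would determine the joint latent distribution up to relabeling. The two chains above could not then both be faithful.

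The usual argument for that statement diagonalizes an operator formed with the inverse of a compact operator. Injectivity does not make the resulting operator bounded, as the uniqueness of its spectral decomposition requires. Results that add further restrictions, such as the existence of bridge functions, are not at issue.

## 6. A Restriction That Does Help

By Theorem 4, any extension of Spirtes's strategy to smooth models needs an assumption that is not generic. It need not be parametric. Two indicators of a latent variable are **parallel** if they have the same mechanism, as when a measurement is independently repeated.

**Theorem 5:** Let $G$ and $G'$ be pure measurement DAGs with the same latent variables and indicators, and let $\theta\in\Theta(G)$ and $\theta'\in\Theta(G')$ have the same observed density. Suppose each latent variable $L$ has three indicators $X_L,Y_L,Z_L$ that are complete under both parameterizations, with $X_L$ and $Z_L$ parallel under both. Then the two joint latent distributions agree up to a homeomorphism of each coordinate. In particular they have the same conditional independence relations.

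The proof is an infinite-dimensional version of the whitening argument for finite mixtures (see Anandkumar et al., 2014).

## 7. Conclusion

In linear models, excluding coincidences turns pure indicators into evidence about the causal order of the latent variables. In unrestricted smooth models, excluding every meagre set of coincidences that one cares to name identifies the nested Markov model and nothing more. Whatever else a method identifies there is owed to a substantive restriction on the mechanisms.

The results concern category in the $C^\infty$ topology, with no uniform bound on derivatives. I make no claim about analytic mechanisms, about a fixed finite order of smoothness, or about statements that hold with probability one under a particular prior.

## Appendix

Number the measured variables $1,\dots,m$ so that ancestors in $G$ come first, and write $S_{\le j}=S\cap\{1,\dots,j\}$. The largest member of a non-empty set is in its head, so $S_{\le j}$ is reachable whenever $S$ is. Since $\mathrm{Pa}$ is monotone, so is $S\setminus K$ for $K\subseteq\mathrm{Head}(S)$.

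**Lemma 1:** (a) For every $\theta\in\Theta(G)$, the functions

$$Q_S^\theta=\int\prod_{v\in\bar S}k_v\;dx_{\mathrm{Hid}(S)}$$

satisfy (N1)–(N3), and $Q^\theta_{\mathbf M}=\Phi(\theta)$.

(b) There are maps $p\mapsto Q_S[p]$, defined on all positive smooth densities by finitely many integrations, products and quotients, such that $p\in N(G)$ if and only if the $Q_S[p]$ satisfy (N1)–(N3). They are then the only such family with $Q_{\mathbf M}=p$. In particular $N(G)$ is closed among the positive smooth densities, and is Polish.

Proof. (a) Latent variables outside $\mathrm{Hid}(\mathbf M)$ have no measured descendants and integrate out, so $Q^\theta_{\mathbf M}=\Phi(\theta)$. (N1) is immediate. (N3) holds because the factors belonging to different districts share no latent variable.

If $h\in\mathrm{Head}(S)$, then $x_h$ occurs only in $k_h$, which integrates to 1. The members of $\mathrm{Hid}(S)\setminus\mathrm{Hid}(S\setminus h)$ have no children in $\overline{S\setminus h}$, so they then integrate out in reverse causal order. This gives (N2).

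(b) Suppose (N1)–(N3) hold. Integrate (N3) over the members of $S$ in decreasing order. At each stage the variable integrated occurs only in the factor of its own district. Hence

$$Q_{S_{\le j}}=\prod_D Q_{D_{\le j}},\qquad\text{and so}\qquad Q_D=\prod_{j\in D}\frac{Q_{S_{\le j}}}{Q_{S_{\le j-1}}}\tag{1}$$

for each district $D$ of $S$. Fix one derivation of each reachable set from $\mathbf M$, and define $Q_S[p]$ along it by (N2) and (1). These maps are continuous and have the stated properties. Q.E.D.

For intrinsic $S$, let $T_S$ be the space of smooth functions $t$ of the variables $S\cup\mathrm{Pa}(S)$ such that $E_ht=0$ for all $h\in\mathrm{Head}(S)$. Let $T=\prod_S T_S$, and put $\Delta_S=\prod_{h\in\mathrm{Head}(S)}(1-E_h)$. The **coordinates** of $p\in N(G)$ are $\tau(p)=(\Delta_SQ_S[p])_S\in T$.

**Lemma 2:** The map $\tau$ is a homeomorphism of $N(G)$ onto a connected open subset of $T$. If $N(G)\not\subseteq N(G')$, then $N(G)\cap N(G')$ is nowhere dense in $N(G)$.

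Proof. By (N2), $t=\tau(p)$ satisfies

$$t_S=\sum_{K\subseteq\mathrm{Head}(S)}(-1)^{|K|}Q_{S\setminus K}.\tag{2}$$

For any $t\in T$, equation (2) and (N3) define the functions $Q_S$ by recursion on $|S|$, as polynomials in the components of $t$. So $\tau$ is injective, with a continuous inverse.

The functions so defined satisfy (N1) and (N3). I verify (N2) by induction. If $S$ is intrinsic, apply $E_h$ to (2) and pair $K$ with $K\cup\{h\}$. This gives

$$0=\sum_{K\not\ni h}(-1)^{|K|}\big(E_hQ_{S\setminus K}-Q_{S\setminus(K\cup\{h\})}\big).$$

The terms with $K\ne\varnothing$ vanish by induction, which leaves (N2). If $S$ has several districts, $x_h$ occurs only in the factor of the district containing $h$, and the induction hypothesis applies to that factor. Hence $\tau(N(G))$ is the set of $t$ for which all $Q_S$ are positive. This set is open.

Given $p\in N(G)$, $1\le j\le m$ and $s\in[0,1]$, the family

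$$S\mapsto sQ_{S_{\le j}}+(1-s)Q_{S_{\le j-1}}$$

satisfies (N1) and (N2). It satisfies (N3) by (1), since its two terms differ in at most one district. These segments join $p$ to the uniform density, so $N(G)$ is connected.

Let $Z=\tau(N(G)\cap N(G'))$, which is closed in $\tau(N(G))$. Along a line segment in $\tau(N(G))$, the density is a polynomial in the parameter of the segment. By Lemma 1(b), both sides of each equation defining $N(G')$ are then real analytic in that parameter, as maps into the Banach algebra of continuous functions.

Suppose $t\in\tau(N(G))$ is a limit of interior points of $Z$. Take a convex open neighborhood $W\subseteq\tau(N(G))$ of $t$, and an interior point $t_0$ of $Z$ in $W$. On each segment in $W$ starting at $t_0$, the equations hold near $t_0$, and therefore throughout. So $W\subseteq Z$. The interior of $Z$ is thus both open and closed, and is either empty or all of $\tau(N(G))$. Q.E.D.

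**Lemma 3:** Fix integers $d\ge0$ and $b\ge2$. For each $n\ge1$ there are smooth functions $\varphi_{n,1},\dots,\varphi_{n,b}$, supported in $I_n=(\frac1{n+1},\frac1n)$, such that for every polynomial $q$ of degree at most $d$ and every non-empty $F\subseteq\{1,\dots,b\}$,

$$\int q\prod_{j\in F}\varphi_{n,j}=\begin{cases}q(0)&\text{if }|F|=b,\\0&\text{otherwise.}\end{cases}$$

For each $r$, their $C^r$ norms are bounded by a polynomial in $n$.

Proof. First work on $(0,1)$. Choose disjoint intervals $J_F$, one for each non-empty $F$. Choose a smooth $\chi_F$ supported in $J_F$ and equal to 1 on a subinterval. In that subinterval fix $d+1$ smooth bumps whose vectors of moments of orders $0,\dots,d$ are linearly independent, and let $w_F$ be a linear combination of them. Put

$$\psi_j=\sum_{F:\ \min F=j}w_F+\sum_{F\ni j:\ \min F\ne j}\chi_F .$$

The product $\prod_{j\in F}\psi_j$ equals $w_F$ on $J_F$. It equals $w_{F'}$ or $\chi_{F'}^{|F|}$ on $J_{F'}$ when $F'\supsetneq F$, and it vanishes elsewhere. By choosing the $w_F$ in order of decreasing $|F|$, we can therefore give all these products any prescribed moments of orders $0,\dots,d$. The coefficients needed are affine functions of the prescribed moments.

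Prescribe the $i$th moment to be $n(n+1)(-n)^i$ for the full product, and 0 for the others. Set $\varphi_{n,j}(x)=\psi_j(n(n+1)x-n)$, extended by zero. The change of variable sends $I_n$ to $(0,1)$ and $0$ to $-n$, which gives the identities. The coefficients and the scale factor are polynomial in $n$, which gives the bounds. Q.E.D.

**Theorem 1:** If $U$ is a neighborhood of a polynomial $\theta\in\Theta(G)$, then $\Phi(U)$ is a neighborhood of $\Phi(\theta)$ in $N(G)$.

Proof. Let $d$ be the sum of the degrees of the mechanisms $k_v$ of $\theta$. I construct a parameterization $\theta(t)$ for each $t\in T$ near 0.

*Step 1: expanding $t$.* Let $e_0=1,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Expand each $t_S$ in the products $\prod_i e_{\nu_i}(x_i)$, where $i$ ranges over the disjoint union of $\mathrm{Head}(S)$ and $\mathrm{Pa}(S)$. Only products with $\nu_h\ge1$ for every $h\in\mathrm{Head}(S)$ occur. For each $i\in S\cap\mathrm{Pa}(S)$, multiply by $\cos^2 2\pi x_i+\sin^2 2\pi x_i$, and multiply out.

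Distribute the factors of each resulting term among the vertices of $\bar S$ as follows.

- For $h\in\mathrm{Head}(S)$, give $e_{\nu_h}(x_h)$ to $h$.
- For $i\in\mathrm{Pa}(S)$, give $e_{\nu_i}(x_i)$ to a fixed child of $i$ in $\bar S$.
- For $i\in S\cap\mathrm{Pa}(S)$, give one copy of the sine or cosine to that child, and the other copy to $i$.

List the terms for all intrinsic sets in one sequence, in order of non-decreasing $\sum_i\nu_i$. Let $S_n$ be the set to which the $n$th term belongs. Then

$$t_S=\sum_{n:\ S_n=S}c_n(t)\prod_{v\in\bar S}a_{n,v}.\tag{3}$$

Here $a_{n,v}$ does not depend on $t$. It is a function of the measured variables among $v$ and its parents, and $E_va_{n,v}=0$ when $v$ is measured.

I use two standard facts about Legendre expansions. The $C^r$ norms of $e_j$ grow polynomially in $j$. The coefficients of a smooth function decay faster than any power of the degree, with bounds given by its derivatives, as follows by repeatedly applying the Legendre differential operator. Now $n$ and the degree of the $n$th term are polynomially bounded in each other. So for every $r$, the $C^r$ norms of $a_{n,v}$ grow polynomially in $n$, and $\sup_n n^r|c_n(t)|$ is a continuous seminorm on $T$.

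*Step 2: perturbing the mechanisms.* For $L\in\mathrm{Hid}(S_n)$, let $F_n(L)$ consist of $L$ and its children in $\bar S_n$. It has at least two members. Take functions $\varphi_{n,L,v}(x_L)$, indexed by $v\in F_n(L)$, from Lemma 3. Call them **tags**.

Choose numbers $\varepsilon_{n,v}$, for $v\in\bar S_n$, each of absolute value $|c_n(t)|^{1/|\bar S_n|}$, whose product is $c_n(t)$. Put

$$g_{n,v}=\varepsilon_{n,v}\,a_{n,v}\prod_{L:\ v\in F_n(L)}\varphi_{n,L,v}(x_L),\qquad k_v^t=k_v+\sum_{n:\ v\in\bar S_n}g_{n,v}.$$

Thus $g_{n,v}$ has one tag for every latent variable among $v$ and its parents, and depends only on $v$ and its parents. Its integral in $x_v$ is zero, by Step 1 if $v$ is measured and by Lemma 3 if $v$ is latent.

For each $r$ there is a constant $C$ with

$$\|g_{n,v}\|_{C^r}\le Cn^C|c_n(t)|^{1/|\bar S_n|}.$$

A fixed root of a rapidly decreasing sequence is rapidly decreasing. So the series converge in $C^\infty$, and by the seminorm bounds $k_v^t\to k_v$ as $t\to0$. For $t$ near 0, the $k_v^t$ are therefore positive and form a parameterization $\theta(t)\in U$.

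*Step 3: computing the effect.* Fix an intrinsic $S$, and multiply out the product that defines $Q_S^{\theta(t)}$. The expansion converges absolutely and uniformly. In each term, each $v\in\bar S$ contributes either $k_v$ or some $g_{n,v}$. In the second case say that $v$ has label $n$.

Consider a term whose integral is not identically zero, and a latent $L\in\mathrm{Hid}(S)$. As a function of $x_L$, the term is a polynomial of degree at most $d$ times one tag for each labeled vertex among $L$ and its children in $\bar S$. Tags with different labels have disjoint supports, so all those vertices have the same label $n$. If there are any, Lemma 3 shows that they make up the whole of $F_n(L)$.

It follows that if one member of $F_n(L)$ has label $n$, then every member lies in $\bar S$ and has label $n$. Since $S_n$ has one district, the sets $F_n(L)$ connect all of $\bar S_n$. (If $\mathrm{Hid}(S_n)$ is empty, $\bar S_n$ is a single vertex.) So each label $n$ that occurs is carried by exactly the vertices of $\bar S_n$. In particular, the sets $\bar S_n$ for the labels that occur are disjoint subsets of $\bar S$.

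Conversely, take any collection of labels with that property. For $L\in\mathrm{Hid}(S_n)$, no vertex with a different label has a tag in $x_L$, by disjointness. So integrating over $x_L$ removes the tags and sets $x_L=0$ in the remaining polynomial. The integral of the term is therefore

$$R\cdot\prod_n\Big(c_n(t)\prod_{v\in\bar S_n}a_{n,v}\Big).$$

Here $R$ is the product of the $k_v$ over the unlabeled vertices of $\bar S$, with the labeled latent variables set to 0 and the others integrated out. It depends on the sets $S_n$, but not otherwise on the labels or on $t$. Summing by (3),

$$Q_S^{\theta(t)}=\sum_{\mathcal C}R_{S,\mathcal C}\prod_{D\in\mathcal C}t_D,\tag{4}$$

where $\mathcal C$ ranges over the finitely many collections of intrinsic subsets $D$ of $S$ whose sets $\bar D$ are disjoint. The empty collection contributes $Q_S^\theta$. The collection $\{S\}$ contributes $t_S$. Every other collection contains only proper subsets of $S$.

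*Step 4: solving for $t$.* Apply $\Delta_S$ to (4). By Lemma 1,

$$\tau(\Phi(\theta(t)))_S=\tau(\Phi(\theta))_S+t_S+B_S\big((t_D)_{D\subsetneq S}\big),$$

where $B_S$ is a continuous map into $T_S$ with $B_S(0)=0$. Given $p\in N(G)$, define $t(p)$ by recursion on $|S|$:

$$t_S=\tau(p)_S-\tau(\Phi(\theta))_S-B_S\big((t_D)_{D\subsetneq S}\big).$$

Then $t(p)$ is continuous in $p$, and is 0 at $p=\Phi(\theta)$. For all $p$ near $\Phi(\theta)$, the parameterization $\theta(t(p))$ lies in $U$, and its observed density has the same coordinates as $p$. By Lemma 2 that density is $p$. Q.E.D.

The next lemma is a standard category argument. It uses two facts from Kechris (1995). A continuous image of a Borel subset of a Polish space has the Baire property. A non-meagre set with the Baire property is comeagre in some non-empty open set.

**Lemma 4:** (a) If $Z$ is nowhere dense, or meagre, in $N(G)$, then so is $\Phi^{-1}(Z)$ in $\Theta(G)$.

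(b) If $W\subseteq\Theta(G)$ is open and $A(G)$ is comeagre, then $\mathrm{cl}\,\Phi(W)\setminus\Phi(W\cap A(G))$ is meagre in $N(G)$.

Proof. (a) Every non-empty open set contains a polynomial parameterization, so by Theorem 1 its image has non-empty interior. The preimage of a closed nowhere dense set is therefore closed and has empty interior. Take subsets and countable unions.

(b) Shrinking $A(G)$, assume it is a dense $G_\delta$. The set $Z$ in question then has the Baire property. If it is not meagre, there is a non-empty open $O$ with $O\setminus Z$ meagre. The set $O$ meets $\mathrm{cl}\,\Phi(W)$, so $W\cap\Phi^{-1}(O)$ is open and non-empty. By (a) and Baire's theorem, it contains some $\theta\in A(G)$ outside $\Phi^{-1}(O\setminus Z)$. Then $\Phi(\theta)$ lies both in $Z$ and in $\Phi(W\cap A(G))$, a contradiction. Q.E.D.

**Theorem 2** (section 4).

Proof. (a) The parameterizations that are not nested faithful form the preimage of the union of the finitely many sets $N(G)\cap N(G')$ with $N(G)\not\subseteq N(G')$. By Lemmas 1, 2 and 4(a), this preimage is closed and nowhere dense.

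(b) If nested faithful parameterizations of $G$ and $G'$ have the same observed density, then each of $N(G)$ and $N(G')$ contains the other. This proves the first statement.

Suppose $N(G)=N(G')$. In both graphs, the parameterization with all mechanisms equal to 1 is polynomial and gives the uniform density. By Theorem 1, $\Phi(\Theta(G))$ and $\Phi(\Theta(G'))$ contain a common non-empty open set $O\subseteq N(G)$. By Lemma 4(b), for any generic $A$, both $\Phi(A(G))$ and $\Phi(A(G'))$ are comeagre in $O$. So they intersect.

(c) For each $G'$ with $N(G')=N(G)$, fix a countable base of open sets $W$ for $\Theta(G')$. Let $Z$ be the union of all the sets $\Phi(W)\setminus\Phi(W\cap A(G'))$. It is meagre by Lemma 4(b). By (a) and Lemma 4(a), a generic $\theta$ is nested faithful and has $\Phi(\theta)\notin Z$.

Take such a $\theta$, and a nested faithful parameterization $\theta'$ of any $G'$ with $\Phi(\theta')=\Phi(\theta)$. By (b), $N(G')=N(G)$. For each basic neighborhood $W$ of $\theta'$ we have $\Phi(\theta)\in\Phi(W)$, and hence $\Phi(\theta)\in\Phi(W\cap A(G'))$. Q.E.D.

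The remaining constructions let a smooth variable **carry** a value $a$ from a finite set. Choose smooth probability densities $\beta_a$ with disjoint supports, and a smooth partition of unity $\rho_a$ with $\rho_a=1$ on the support of $\beta_a$. The variable emits $a$ by being drawn from $\beta_a$. Each child responds with the mixture, weighted by the $\rho_a$, of its responses to the different values $a$.

This gives smooth, non-negative, normalized mechanisms. Replacing each such $k$ by $(1-\epsilon)k+\epsilon$ makes it positive, and the observed density converges in $C^\infty$ as $\epsilon\to0$. The use of the fine scale of a continuous variable to carry information also appears in Shah and Peters (2020).

**Lemma 5:** If $G$ and $G'$ have the same marginal DAG, then $\Phi(\Theta(G))\subseteq\mathrm{cl}\,\Phi(\Theta(G'))$.

Proof. Given $\theta\in\Theta(G)$, use conditional quantile functions to write each latent variable $L$ as a smooth function of its parents and an independent uniform variable $u_L$. Then

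$$\Phi(\theta)(x)=\int\prod_{i\in\mathbf M}\kappa_i\big(x_i\mid x_{\mathrm{Pa}(i)},u_{\mathrm{Hid}(i)}\big)\,du,\tag{5}$$

where each $\kappa_i$ is a smooth conditional density. If $|\mathrm{Eff}(L)|\le1$, then $u_L$ occurs in at most one factor, and can be integrated out there. Replace the remaining integrals by Riemann sums, and each $\kappa_i$ by its Bernstein polynomial in $x_{\mathrm{Pa}(i)}$. Both approximations converge in $C^\infty$.

In the approximating density, the $u_L$ are independent and take finitely many values. The variable $i$ depends on $j\in\mathrm{Pa}(i)$ only through a binomial draw $r_{ij}$ with success probability $x_j$, made separately for each pair.

In $G'$, draw $u_L$ at a latent variable $L'$ with $\mathrm{Eff}_{G}(L)\subseteq\mathrm{Eff}_{G'}(L')$. Draw $r_{ij}$ at a child of $j$ in $\{i\}\cup\mathrm{Hid}_{G'}(i)$. Let each latent variable carry the draws made at it, together with everything its latent parents carry. Each measured $i$ then receives or makes all the draws that $\kappa_i$ requires. (If a draw is available from several parents, read it from a fixed one.) This gives non-negative mechanisms for $G'$ with exactly the approximating density. Make them positive as above. Q.E.D.

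**Theorem 3** (section 4).

Proof. The marginal DAG determines the sets $\mathrm{Pa}(S)$ and the districts, so $N(G)=N(G')$. By Lemma 5, every observed density of $G$ outside $\Phi(A(G'))$ lies in $\mathrm{cl}\,\Phi(\Theta(G'))\setminus\Phi(A(G'))$. This set is meagre by Lemma 4(b), and its preimage in $\Theta(G)$ is meagre by Lemma 4(a). Q.E.D.

Versions of the next lemma in other settings are in Boeken, Forré and Mooij (2024) and Andrews (2017).

**Lemma 6:** Faithfulness of the joint distribution is generic in $\Theta(G)$. In a pure measurement DAG, so is completeness of all indicators.

Proof. A conditional independence relation is an identity $f_{XYZ}f_Z=f_{XZ}f_{YZ}$ among marginal densities, so it defines a closed set of parameterizations. Suppose $G$ does not entail it. By Meek (1995), it fails for some parameterization of $G$ with binary variables. Let each variable carry its binary value. This gives non-negative smooth mechanisms $\theta_1$ for which the identity fails at some point.

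At that point, and along $(1-s)\theta+s\theta_1$, the difference of the two sides is a non-zero polynomial in $s$. So the identity fails arbitrarily near any $\theta$. There are finitely many relations to consider.

For completeness, fix an indicator, a polynomial $q$ with rational coefficients, and a rational $\epsilon>0$. The set of mechanisms $k$ such that some continuous $h$ has $\|\int h(x)k(x\mid\cdot)\,dx-q\|_\infty<\epsilon$ is open. It is also dense. Given a polynomial $k$, add $\delta e_n(x)q(l)$, with $n$ greater than the degree of $k$ and $\delta$ small, and take $h=e_n/\delta$. Intersect these countably many sets. Q.E.D.

**Theorem 4** (section 5).

Proof. (a) Under faithfulness, two measured variables are dependent exactly when they have a common ancestor. This gives the first statement.

For the second, I show that the common cause graph determines the marginal DAG. All sets $\mathrm{Pa}(i)$ are empty. The maximal sets $\mathrm{Eff}(L)$ are those of the parentless latent variables, or sources. These sets are pairwise incomparable, since an indicator of a source descends from no other source.

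Let $C(i)$ consist of $i$ and its neighbors in the common cause graph. It is the union of $\mathrm{Eff}(L)$ over the sources $L$ that are ancestors of $i$. It equals $\mathrm{Eff}(L)$ when $i$ is an indicator of the source $L$. So the sets belonging to the sources are exactly the minimal sets $C(i)$. Now apply Theorem 3 to the conjunction of $A$ with the assumptions of Lemma 6.

(b) For an open set $O$ of tuples of indicator mechanisms, let $W_O\subseteq\Theta(G)$ and $W'_O\subseteq\Theta(G')$ be the parameterizations whose indicator mechanisms lie in $O$. I claim that $\Phi(W_O)\subseteq\mathrm{cl}\,\Phi(W_O')$.

Take $\theta\in W_O$, and replace all the integrals in (5) by Riemann sums. Each latent $L$ then takes a value $f_L(u)$ determined by the $u_K$ of its ancestors $K$ in $G$, including itself. Draw each $u_K$ at a source $K'$ of $G'$ with $\mathrm{Eff}_G(K)\subseteq\mathrm{Eff}_{G'}(K')$, and pass the draws down as in Lemma 5.

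If $K$ is an ancestor of $L$ in $G$, the indicators of $L$ lie in $\mathrm{Eff}_{G'}(K')$, so $K'$ is an ancestor of $L$ in $G'$. Hence the value carried by $L$ determines $f_L(u)$. Place the bump for that value within $\delta$ of $f_L(u)$, and keep the indicator mechanisms of $\theta$. As $\delta\to0$, the observed density converges in $C^\infty$ to the Riemann sum. Making the latent mechanisms positive proves the claim.

Let $A$ include the assumptions of Lemma 6. Let $Z$ be the union, over a countable base of sets $O$, of $\mathrm{cl}\,\Phi(W'_O)\setminus\Phi(W'_O\cap A(G'))$. By Lemma 4, a generic $\theta$ has $\Phi(\theta)\notin Z$. For such a $\theta$, the claim gives $\Phi(\theta)\in\Phi(W'_O\cap A(G'))$ for every basic $O$ containing its indicator mechanisms.

(c) For the one factor DAG, the marginals of any positive smooth density satisfy (N1)–(N3). So $N(G)$ contains all such densities. The normalized Bernstein polynomials of such a density converge to it in $C^\infty$, and are finite mixtures of product densities. Letting the factor carry the mixture component shows that $\Phi(\Theta(G))$ is dense. Apply Lemma 4(b). Q.E.D.

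**Theorem 5** (section 6).

Proof. Fix $L$, with marginal distributions $\pi$ and $\pi'$ under the two parameterizations. For continuous $h$, put $Kh=\mathbb E_\theta[h(X_L)\mid L]$. Put $\mu_j=\mathbb E_\theta[Y_L^j\mid L]$. Define $K'$ and $\mu_j'$ in the same way from $\theta'$. Since $X_L$ and $Z_L$ are parallel,

$$\langle\mu_jKh,Kg\rangle_\pi=\mathbb E\big[Y_L^j\,h(X_L)\,g(Z_L)\big]=\langle\mu_j'K'h,K'g\rangle_{\pi'}.$$

Both $K$ and $K'$ have dense range. The case $j=0$ shows that $Kh\mapsto K'h$ extends to a unitary map $U:L^2(\pi)\to L^2(\pi')$ with $U1=1$. The other cases show that $U(\mu_jf)=\mu'_j\,Uf$ for all $f$.

So $U$ sends each polynomial in $\mu=(\mu_j)_j$ to the same polynomial in $\mu'$, and preserves means. As the $\mu_j$ are bounded, $\mu$ under $\pi$ and $\mu'$ under $\pi'$ have the same distribution.

The maps $\mu$ and $\mu'$ are continuous, and are injective because $Y_L$ is complete. The image of each is the support of this common distribution. Thus $\sigma_L=\mu^{-1}\circ\mu'$ is a homeomorphism of $[0,1]$ that takes $\pi'$ to $\pi$. Polynomials in $\mu$ are dense by the Stone–Weierstrass theorem, so $Uf=f\circ\sigma_L$ for all $f$. In particular $K'h=(Kh)\circ\sigma_L$.

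Write $K_L$ for the operator belonging to $L$. Computing $\mathbb E\prod_Lh_L(X_L)$ under both parameterizations gives

$$\mathbb E_\theta\prod_L(K_Lh_L)(L)=\mathbb E_{\theta'}\prod_L(K_Lh_L)(\sigma_L(L)).$$

Each $K_L$ has dense range in $C[0,1]$. So the joint distribution of the variables $L$ under $\theta$ equals that of the variables $\sigma_L(L)$ under $\theta'$. Q.E.D.
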